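\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ones}{\vec{1}}
\newcommand{\xbar}{\bar{x}}
\newcommand{\tbar}{\bar{\theta}}
\newcommand{\Ut}{\widetilde{U}}
\newcommand{\Jt}{\widetilde{J}}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\St}{\widetilde{\Sigma}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\convdist}{\stackrel{d}{\rightarrow}}
\newcommand{\ind}{\mathbb{I}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\bf A short proof of the limit theorem for consensus averaging
with additive or quantization noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rajagopal and Wainwright (2008) stated that damped consensus updates
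over noisy channels converge almost surely to the initial average,
with an asymptotically Gaussian error. As printed, the statement is
false, because noise can move the network average. We give a short
proof of the corrected statement that quotes only martingale
convergence and L\'evy's continuity theorem. The noise is
i.i.d.\ across rounds. It may be additive, with zero mean and finite
variance, or come from an average-preserving dithered quantizer whose
range has the true average in its interior. For step sizes
$\epsilon_n=\Theta(1/n)$ and a positive spectral gap, the nodes reach
consensus almost surely, and they agree on the initial average
whenever the updates preserve it. If $n\epsilon_n\to1$ and the gap
exceeds $1/2$, the deviation from the current average is
asymptotically normal, with covariance given by the original Lyapunov
equation. An appendix treats the quantized protocol that does not
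preserve the average.
\end{abstract}

\section{Introduction}

In distributed averaging, each node of a graph holds a number, and the
nodes seek the mean of these numbers by exchanging messages with their
neighbors. Linear iterations solve this problem when messages arrive
intact~\cite{deGroot,Tsitsiklis,Boyd}. With noisy messages and fixed
weights they no longer converge~\cite{Xiao}, and the usual remedy is a
decreasing step size.

Rajagopal and Wainwright~\cite{RW} analyze such damped updates under
edge noise, node noise and dithered quantization.\footnote{We refer
throughout to the May 2008 report. We have not examined the later
journal version.} Their Theorem~1 asserts almost sure convergence,
derived from the ordinary differential equation (ODE)
method~\cite{KY}, and asymptotic normality, derived from a general
theorem of Benveniste et al.~\cite{BMP}. Kar and Moura~\cite{KM1} show
that link noise leads to a \emph{random} consensus value, and Huang
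and Manton~\cite{HM} prove asymptotic normality around that value. Kar
and Moura~\cite{KM2} also study dithered quantizers, with an algorithm
that halts if the quantizer saturates.

There are two classical direct routes to asymptotic normality. The
first, going back to Sacks~\cite{Sacks}, unrolls the recursion and
applies a central limit theorem for martingale arrays; see
Lelong~\cite{Lelong} for a modern account. The second is due to
Fabian~\cite{Fabian}, and is presented in one dimension by
Renlund~\cite{Renlund}. It compares the characteristic functions of
the iterates with an auxiliary sequence, uniformly over a ball of
frequencies, using a Lindeberg truncation and Chung's lemma. It then
identifies the limit by running the recursion again with Gaussian
noise. More recently, Haque et al.~\cite{Haque} obtained rates by
Stein's method, assuming third moments.

This paper gives a direct proof of the theorem of~\cite{RW}, once the
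statement has been corrected. The printed statement cannot be proved:
its limit is wrong when noise moves the average, and its covariance
presupposes $n\epsilon_n\to1$. Section~\ref{SecCons} gives
counterexamples. Our proof covers additive and average-preserving
protocols, defined in Section~\ref{SecModels}, with noise that is
i.i.d.\ across rounds. It rests on two observations.
\begin{itemize}
\item If disagreement is measured with the pseudoinverse of the
consensus matrix, the graph cancels from the drift. Expanding one
square then proves convergence, with or without saturation.
\item If the noise is frozen at its equilibrium law, the error is a
weighted sum of i.i.d.\ vectors. The Lyapunov equation says that the
logarithm of its characteristic function telescopes, up to a
negligible remainder.
\end{itemize}
We therefore need no ODE, no central limit theorem for arrays, no
recursion for characteristic functions, no truncation, and no moment
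bound on the rescaled iterates.

The devices themselves have precedents. The supermartingale argument
follows Gladyshev~\cite{Gladyshev} and Robbins and
Siegmund~\cite{RS}, and our quadratic form is the graph analogue of
the $H^{-1}$ norm used for nonlinear diffusion~\cite{Brezis}.
Unrolling is as in Sacks, approximation by independent sums appears in
Kersting~\cite{Kersting}, and Polyak and Juditsky~\cite{PJ} split the
noise in the same way. Our contribution is the short combined
argument.

Section~\ref{SecSetup} defines the protocols, and
Section~\ref{SecMain} states the theorem and compares it with the
printed version. The proof is in Section~\ref{SecProof}, followed by a
brief discussion. Appendix~\ref{AppExact} deals with the one protocol
of~\cite{RW} that is neither additive nor average-preserving.

\medskip
\noindent{\bf Comment on notation:} We write $\|\cdot\|$ for the
Euclidean norm and its operator norm, and $\tbar$ for the mean of the
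entries of a vector $\theta$. Scalar functions act on vectors
entrywise. The letter $K$ denotes a finite deterministic constant that
may change between lines.

\section{Problem set-up}
\label{SecSetup}

We first recall the updates of~\cite{RW}, and then isolate the
properties of the noise that the proof uses.

\subsection{Consensus matrices and stochastic updates}

A graph has $m\ge2$ nodes, holding fixed measurements $x\in\real^m$.
The target is $\theta^*=\xbar\,\ones$. A \emph{consensus matrix} is a
symmetric matrix $L$ whose off-diagonal entries are supported on the
edges, with $L\ones=0$ and eigenvalues
$0=\lambda_1<\lambda_2\le\dots\le\lambda_m$. Its diagonal entries are
positive, since no coordinate vector lies in its kernel. Choose an
orthogonal matrix $U=[\,\ones/\sqrt m\;\;\Ut\,]$ of eigenvectors, so
that
\[
L=\Ut\Jt\Ut^T,\qquad \Jt=\diag\{\lambda_2,\dots,\lambda_m\}.
\]
Starting from $\theta^0=x$, and with deterministic step sizes
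$\epsilon_n>0$, node $r$ performs the update
\begin{equation}
\label{EqnUpdate}
\theta^{n+1}(r)=\theta^n(r)-\epsilon_n\sum_{t=1}^m L(r,t)\,Y^{n+1}(r,t).
\end{equation}
For a neighbor $t$, the quantity
$Y^{n+1}(r,t)=\mathcal F(\theta^n(t),\xi^{n+1}(t,r))$ is the message
received from $t$. The noise arrays $\xi^1,\xi^2,\dots$ are
independent copies of an array $\xi$, as is implicit in~\cite{RW}.
Entries within one array may be dependent. We write $\E_n$ for
expectation given $\xi^1,\dots,\xi^n$.

\subsection{Communication and noise models}
\label{SecModels}

For $0<M\le\infty$, let $C(a)=\max\{-M,\min\{a,M\}\}$ be the
saturation function. The models of~\cite{RW} are as follows.

\medskip
\noindent{\bf Additive edge or node noise (AEN, ANN):} Here
$\mathcal F(a,z)=a+z$, and the noise has zero mean and finite,
possibly zero, variance. In the ANN model, $\xi(t,r)=\xi(t)$ depends
only on the sender. We set $M=\infty$.

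\medskip
\noindent{\bf Bit-constrained communication (BC):} Here
$\xi(t,r)=\xi(t)$ and $\mathcal F(a,z)=Q(a+z)$, where $Q$ is a
nondecreasing quantizer with values in a bounded interval $[-M,M]$. As
in~\cite[Section~4.1]{RW}, we assume that $\E\,Q(a+\xi(t))=C(a)$ and
$|\xbar|<M$. The first condition holds for rounding to a uniform grid
with endpoints $\pm M$, when the dither is uniform on a centered
interval one grid step long. By monotonicity,
\begin{equation}
\label{EqnQuant}
\E\,|Q(a+\xi(t))-Q(a'+\xi(t))|^2\le 2M\,|C(a)-C(a')|.
\end{equation}

\medskip
\noindent{\bf The self-term:} Two choices of $Y^{n+1}(r,r)$ occur
in~\cite{RW}. The displayed algorithm uses the \emph{exact} self-term
$\theta^n(r)$. However, the drift $-LC(\theta)$ computed there for BC,
and the covariance $\sigma^2L^2$ used for ANN and BC, belong to the
\emph{broadcast} self-term $\mathcal F(\theta^n(r),\xi^{n+1}(r))$.
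With this choice a node uses the same value as its neighbors receive,
a known way to preserve the average~\cite{Frasca}. We treat both.

\medskip
Apart from BC with the exact self-term, each of these protocols has the
form
\begin{equation}
\label{EqnForm}
\theta^{n+1}=\theta^n-\epsilon_n\bigl[LC(\theta^n)+w(\theta^n,\xi^{n+1})\bigr],
\qquad \E\,w(\theta,\xi)=0,\quad \E\|w(\theta,\xi)\|^2\le K,
\end{equation}
where the last two conditions hold for all $\theta$. We call any
recursion of this form
\begin{itemize}
\item \emph{additive} if $M=\infty$ and $w$ does not depend on
$\theta$;
\item \emph{average-preserving} if $\ones^Tw(\theta,\xi)=0$ almost
surely for each $\theta$, $|\xbar|<M$, and
$\E\|w(\theta,\xi)-w(\theta^*,\xi)\|^2\to0$ as $\theta\to\theta^*$.
\end{itemize}
The AEN and ANN protocols are additive. With the broadcast self-term,
ANN and BC are average-preserving: they have $w=L\xi$ and
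$w=L[Q(\theta+\xi)-C(\theta)]$ respectively, and~\eqref{EqnQuant}
gives the continuity.

\section{Main result and consequences}
\label{SecMain}

We state the result for these two classes, whatever the communication
function, and then return to the specific models.

\subsection{Statement of main result}

Let $\Sigma_\theta$ be the covariance matrix of $w(\theta,\xi)$, and
put $\St=\Ut^T\Sigma_{\theta^*}\Ut$. When $\lambda_2>1/2$, the
Lyapunov equation
\begin{equation}
\label{EqnLyap}
\Bigl(\Jt-\frac I2\Bigr)\Pt+\Pt\Bigl(\Jt-\frac I2\Bigr)=\St
\end{equation}
has the unique solution
$\Pt_{ij}=\St_{ij}/(\lambda_{i+1}+\lambda_{j+1}-1)$.

\begin{theorem}
\label{ThmMain}
Let the recursion~\eqref{EqnForm} be additive or average-preserving,
with $\epsilon_n=\Theta(1/n)$.
\begin{itemize}
\item[(a)] There is a random variable $\alpha$ such that
$\theta^n\to\alpha\ones$ almost surely. In the average-preserving case
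$\alpha=\xbar$. In the additive case $\alpha$ has mean $\xbar$ and
variance $m^{-2}\,(\ones^T\Sigma_{\theta^*}\ones)\sum_n\epsilon_n^2$.
\item[(b)] If also $n\epsilon_n\to1$ and $\lambda_2>1/2$, then
\[
\sqrt n\,\bigl(\theta^n-\tbar^n\ones\bigr)\convdist
\mathcal N\left(0,\;U\begin{bmatrix}0&0\\0&\Pt\end{bmatrix}U^T\right).
\]
In the average-preserving case, $\tbar^n\ones=\theta^*$ for every $n$.
\end{itemize}
\end{theorem}

In the average-preserving case these are the two conclusions
of~\cite[Theorem~1]{RW}, except that $U$ and $U^T$ are interchanged in
the formula printed there. By part~(a), an additive protocol converges
almost surely to $\theta^*$ only if $\ones^T\Sigma_{\theta^*}\ones=0$,
and then it is average-preserving. So the random centering enters only
where the printed claim fails.

\subsection{Some consequences}
\label{SecCons}

\begin{corollary}
\label{CorModels}
Let $\epsilon_n=\Theta(1/n)$. Suppose that the noise is independent
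across directed edges (AEN) or nodes (ANN, BC), and that each message
has variance $\sigma^2>0$ in the state $\theta^*$.
\begin{itemize}
\item[(a)] For AEN and ANN with the exact self-term, the consensus
value has positive variance.
\item[(b)] For ANN and BC with the broadcast self-term,
$\theta^n\to\theta^*$ almost surely. If $n\epsilon_n\to a$ and
$a\lambda_2>1/2$, then $\sqrt n(\theta^n-\theta^*)$ has a centered
Gaussian limit whose covariance has trace
$\sigma^2\sum_{i\ge2}a^2\lambda_i^2/(2a\lambda_i-1)$.
\end{itemize}
\end{corollary}

\begin{proof}
In (a), $\ones^T\Sigma_{\theta^*}\ones$ equals
$\sigma^2\sum_{r\ne t}L(r,t)^2$ for AEN and $\sigma^2\sum_tL(t,t)^2$
for ANN, and both are positive. In (b),
$\Sigma_{\theta^*}=\sigma^2L^2$, which settles the case $a=1$. For
general $a$, replace $(L,\epsilon_n)$ by $(aL,\epsilon_n/a)$; this
leaves the iterates unchanged.
\end{proof}

Part~(a) contradicts the printed theorem, as one can also check by
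hand. Take two nodes,
$L=\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$, the
exact self-term, and independent standard Gaussian additive noise.
Adding the two updates gives
\[
\tbar^{n+1}=\tbar^n+\frac{\epsilon_n}{2}\bigl[\xi^{n+1}(1,2)+\xi^{n+1}(2,1)\bigr].
\]
The average thus converges to a
$\mathcal N(\xbar,\frac12\sum_n\epsilon_n^2)$ variable, and
$\prob(\theta^n\to\theta^*)=0$.

Part~(b) with $a=1$ recovers~\cite[Corollary~1(b)]{RW}. It also shows
that the order $\Theta(1/n)$ does not determine the covariance. For
the same matrix $L$, the trace is $4\sigma^2/3$ when $a=1$ and
$16\sigma^2/7$ when $a=2$. The normality proof in~\cite{RW} takes
$\epsilon_n=1/n$.

\section{Proof of Theorem~\ref{ThmMain}}
\label{SecProof}

We quote three textbook facts. A nonnegative supermartingale has a
finite limit almost surely. An $L^2$-bounded martingale converges
almost surely and in $L^2$. Pointwise convergence of characteristic
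functions to a continuous function implies convergence in distribution
to the law with that characteristic function.

\subsection{Proof of Theorem~\ref{ThmMain}(a)}
\label{SecProofA}

Since $\ones^TL=0$, we have
$\tbar^{n+1}=\tbar^n-(\epsilon_n/m)\,\ones^Tw(\theta^n,\xi^{n+1})$. So
the average is constant in the average-preserving case. In the
additive case it is an $L^2$-bounded martingale, whose limit $\alpha$
has the stated mean and variance. It remains to show that
\[
W(\theta^n)\to0,\qquad\text{where } W(\theta)=\theta^TL^+\theta
\text{ and } L^+=\Ut\Jt^{-1}\Ut^T,
\]
because $\|\theta-\tbar\ones\|^2\le\lambda_mW(\theta)$.

Put $g^n=C(\theta^n)-\tbar^n\ones$, so that $LC(\theta^n)=Lg^n$. Since
$|\tbar^n|<M$, each entry $C(\theta^n(r))$ lies between $\tbar^n$ and
$\theta^n(r)$. Hence $(\theta^n-\tbar^n\ones)^Tg^n\ge\|g^n\|^2$.
Expanding the square and using $LL^+\theta=\theta-\tbar\ones$, we get
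\begin{align*}
\E_nW(\theta^{n+1})
&=W(\theta^n)-2\epsilon_n(\theta^n-\tbar^n\ones)^Tg^n
+\epsilon_n^2\bigl[(g^n)^TLg^n+\trace(L^+\Sigma_{\theta^n})\bigr]\\
&\le W(\theta^n)-\epsilon_n\|g^n\|^2+K\epsilon_n^2
\end{align*}
whenever $\epsilon_n\lambda_m\le1$. From some deterministic index on,
\begin{equation}
\label{EqnSuper}
W(\theta^n)+\sum_{k<n}\epsilon_k\|g^k\|^2+K\sum_{k\ge n}\epsilon_k^2
\end{equation}
is therefore a nonnegative supermartingale. Thus, almost surely,
$\sum_k\epsilon_k\|g^k\|^2<\infty$ and $W(\theta^n)$ converges.

As $\sum_k\epsilon_k=\infty$, we have $g^n\to0$ along a subsequence.
Along it, $C(\theta^n)=\theta^n$ eventually. This is trivial if
$M=\infty$, and otherwise holds because $C(\theta^n)\to\xbar\ones$
with $|\xbar|<M$. So $W(\theta^n)=W(g^n)\to0$ along the subsequence,
and the limit of $W(\theta^n)$ is zero. \qed

\subsection{Proof of Theorem~\ref{ThmMain}(b)}
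\label{SecProofB}

Let $Z^n=\sqrt n\,\Ut^T\theta^n$, so that
$\sqrt n(\theta^n-\tbar^n\ones)=\Ut Z^n$. Fix $u\in\real^{m-1}$. We
must show that $\E e^{iu^TZ^n}\to e^{-u^T\Pt u/2}$. For $k\ge1$,
equation~\eqref{EqnForm} gives
\begin{equation}
\label{EqnZ}
Z^{k+1}=A_kZ^k-s_k(b^k+\delta^k+\zeta^k),\qquad
A_k=\sqrt{1+1/k}\;(I-\epsilon_k\Jt),\quad s_k=\epsilon_k\sqrt{k+1}.
\end{equation}
The three inputs are the saturation error, the freezing error and the
frozen noise:
\[
b^k=\Ut^TL\bigl[C(\theta^k)-\theta^k\bigr],\qquad
\delta^k=\Ut^Tw(\theta^k,\xi^{k+1})-\zeta^k,\qquad
\zeta^k=\Ut^Tw(\theta^*,\xi^{k+1}).
\]
We have $ks_k^2\to1$ and $A_k=I-(\Jt-I/2)/k+o(1/k)$. Set
$c=\lambda_2-1/2>0$, and fix a sufficiently large $N$. For $k\ge N$,
the expansion of $A_k$ and equation~\eqref{EqnLyap} give
\begin{equation}
\label{EqnOneStep}
\|A_k\|^2\le1-c/k,\qquad \Pt-A_k\Pt A_k=s_k^2\,\St+o(1/k).
\end{equation}

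For each $n>N$, run the test vector backwards by setting $u_n=u$ and
$u_k=A_ku_{k+1}$ for $N\le k<n$. Then~\eqref{EqnZ} unrolls to
\begin{equation}
\label{EqnUnroll}
u^TZ^n=u_N^TZ^N-\sum_{k=N}^{n-1}s_k\,u_{k+1}^T(b^k+\delta^k+\zeta^k).
\end{equation}
By~\eqref{EqnOneStep}, $\|u_k\|\le\|u\|$, and $u_k\to0$ for each fixed
$k$ as $n\to\infty$. Moreover
$c\|u_{k+1}\|^2/k\le\|u_{k+1}\|^2-\|u_k\|^2$, so the weights
$\|u_{k+1}\|^2/k$ sum to at most $\|u\|^2/c$. Since each fixed weight
tends to zero, splitting the sum at a large fixed index yields
\begin{equation}
\label{EqnSmall}
\sum_{k=N}^{n-1}o(1/k)\,\|u_{k+1}\|^2\longrightarrow0
\qquad\text{as } n\to\infty.
\end{equation}
Here and below, $o(1/k)$ is uniform in $n$. We take the terms
of~\eqref{EqnUnroll} in turn.

\medskip
\noindent{\bf Initial value and saturation:} By part~(a), almost
surely only finitely many $b^k$ are nonzero. Their terms, and
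$u_N^TZ^N$, tend to zero because each $u_k$ does.

\medskip
\noindent{\bf Freezing error:} The $\delta^k$ are martingale
differences with $\E\|\delta^k\|^2\to0$. Indeed, they vanish in the
additive case. In the average-preserving case, $\E_k\|\delta^k\|^2$ is
bounded and tends to zero almost surely, since $\theta^k\to\theta^*$.
By orthogonality, their contribution has second moment at most
$\sum_ks_k^2\|u_{k+1}\|^2\,\E\|\delta^k\|^2$, which tends to zero
by~\eqref{EqnSmall}.

\medskip
\noindent{\bf Frozen noise:} The $\zeta^k$ are i.i.d., with mean zero
and covariance $\St$. Near the origin, therefore,
\[
\psi(v):=\log\E e^{-iv^T\zeta^k}=-\tfrac12v^T\St v+o(\|v\|^2).
\]
As $N$ is large and $\|s_ku_{k+1}\|\le s_k\|u\|$, this expansion
applies at $v=s_ku_{k+1}$. Together with~\eqref{EqnOneStep}, it gives
\[
\psi(s_ku_{k+1})
=-\tfrac12\bigl(u_{k+1}^T\Pt u_{k+1}-u_k^T\Pt u_k\bigr)+o(1/k)\,\|u_{k+1}\|^2 .
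\]
Sum over $k$. The main terms telescope, and the remainders are
negligible by~\eqref{EqnSmall}. By independence, the sum
$S_n=-\sum_{k=N}^{n-1}s_ku_{k+1}^T\zeta^k$ satisfies
\[
\E e^{iS_n}=\exp\Bigl(-\tfrac12u^T\Pt u+\tfrac12u_N^T\Pt u_N+o(1)\Bigr)
\longrightarrow e^{-u^T\Pt u/2}.
\]
Since $u^TZ^n-S_n\to0$ in probability, $\E e^{iu^TZ^n}$ has the same
limit. \qed

\section{Discussion}

For two nodes with $\lambda_2=1$ and $\epsilon_n=1/(n+1)$, the
disagreement under additive noise is a sample mean.
Theorem~\ref{ThmMain} thus contains the strong law and the central
limit theorem for i.i.d.\ variables of finite variance, and our proof
quotes only what is commonly used for those two results. The saving
over general stochastic approximation theory comes from two features
of the problem: the drift is exactly linear near the limit, and the
channel is memoryless. The general theorems cited in the introduction
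remain the appropriate tools for curved drifts or for noise that is
dependent across rounds.

\appendix

\section{Quantization with the exact self-term}
\label{AppExact}

The drift of this protocol differs from the one analyzed in~\cite{RW}.
Its average can move and its noise depends on the state, so the
limiting covariance can be random. Let $D$ be the diagonal part of
$L$, and let $e^n=\theta^n-C(\theta^n)$. The update~\eqref{EqnUpdate}
becomes
\[
\theta^{n+1}=\theta^n-\epsilon_n\bigl[LC(\theta^n)+De^n+w(\theta^n,\xi^{n+1})\bigr],
\qquad w(\theta,\xi)=(L-D)\bigl[Q(\theta+\xi)-C(\theta)\bigr].
\]
Define $\Sigma_\theta$ and $Z^n$ as before, and let $\Pt(\theta)$
solve~\eqref{EqnLyap} with right side $\Ut^T\Sigma_\theta\Ut$. Let
$\mathcal E$ be the event that $e^n=0$ for all large $n$.

\begin{theorem}
\label{ThmExact}
For BC with the exact self-term, any $x\in\real^m$, and
$\epsilon_n=\Theta(1/n)$, there is a random variable $\alpha$ with
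$\theta^n\to\alpha\ones$ almost surely. If also $n\epsilon_n\to1$ and
$\lambda_2>1/2$, then
\[
\E\bigl[\ind_{\mathcal E}\,e^{iu^TZ^n}\bigr]\longrightarrow
\E\bigl[\ind_{\mathcal E}\,e^{-u^T\Pt(\alpha\ones)u/2}\bigr]
\qquad\text{for all } u\in\real^{m-1}.
\]
\end{theorem}

The event $\mathcal E$ contains $\{|\alpha|<M\}$. It is certain if $L$
has nonpositive off-diagonal entries, $x\in[-M,M]^m$ and
$\epsilon_nL(r,r)\le1$ for all $n,r$, since each update is then a
convex combination of points of $[-M,M]$. In general the restriction
to $\mathcal E$ cannot be dropped. With two nodes, $\lambda_2=2/3$,
$\epsilon_n=1/(n+1)$ and distinct measurements above $M$, the
disagreement decays only as $n^{-1/3}$.

\begin{proof}
Once $\epsilon_nL(r,r)\le1$, the value $\theta^{n+1}(r)$ is a convex
combination of $\theta^n(r)$ and a number of modulus at most $K$. So
the iterates are bounded by a deterministic constant. The function
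$H(\theta)=\sum_r\int_0^{\theta(r)}C(a)\,da$ is nonnegative and has
the $1$-Lipschitz gradient $C(\theta)$. Using $L\succeq0$ and
$C(\theta^n)^TDe^n=M\|De^n\|_1$, we obtain
\[
\E H(\theta^{n+1})\le\E H(\theta^n)-M\epsilon_n\E\|De^n\|_1+K\epsilon_n^2 .
\]
Hence $\sum_n\epsilon_n\E\|e^n\|<\infty$. The average $\tbar^n$ is
thus an $L^2$-bounded martingale plus the partial sums of an almost
surely absolutely convergent series, so it has a limit $\alpha$.

Since $LC(\theta^n)+De^n=L\theta^n+(D-L)e^n$, expanding the square
gives
\[
\E_nW(\theta^{n+1})\le W(\theta^n)-\epsilon_n\|\theta^n-\tbar^n\ones\|^2+\eta_n,
\qquad \eta_n=K\epsilon_n(\epsilon_n+\|e^n\|).
\]
In~\eqref{EqnSuper}, take $g^k=\theta^k-\tbar^k\ones$, and replace the
last term by $\E_n\sum_{k\ge n}\eta_k$. This term and the whole
expression are both nonnegative supermartingales. As in
Section~\ref{SecProofA}, it follows that $W(\theta^n)\to0$, and so
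$\theta^n\to\alpha\ones$.

For the second claim, use~\eqref{EqnUnroll} with $b^k=\Ut^T(D-L)e^k$,
and freeze the noise at time $N$ by taking
$\zeta^k=\Ut^Tw(\theta^N,\xi^{k+1})$. On $\mathcal E$, the initial and
saturation terms tend to zero. By~\eqref{EqnQuant} and the bound on
the total weight, the freezing error has $L^2$ norm at most
\[
\Delta_N=K\sup_{k\ge N}\bigl(\E\|C(\theta^k)-C(\theta^N)\|_1\bigr)^{1/2},
\]
with $K$ independent of $N$ and $n$. Bounded convergence gives
$\Delta_N\to0$. Given the first $N$ rounds, the $\zeta^k$ with
$k\ge N$ are i.i.d. The computation of Section~\ref{SecProofB} then
shows that $\E_Ne^{iS_n}\to\gamma(\theta^N)$, where
$\gamma(\theta)=e^{-u^T\Pt(\theta)u/2}$. With
$p_N=\E_N\ind_{\mathcal E}$, we conclude that
\[
\limsup_{n\to\infty}\Bigl|\E\bigl[\ind_{\mathcal E}\,e^{iu^TZ^n}\bigr]
-\E\bigl[p_N\gamma(\theta^N)\bigr]\Bigr|
\le\Delta_N+\E|\ind_{\mathcal E}-p_N|.
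\]
Now let $N\to\infty$. The martingale $p_N$ converges to
$\ind_{\mathcal E}$, so the right side tends to zero. The function
$\gamma$ is bounded, and continuous by~\eqref{EqnQuant}, so
$\E[p_N\gamma(\theta^N)]\to\E[\ind_{\mathcal E}\gamma(\alpha\ones)]$.
\end{proof}

\end{document}
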